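# Asymptotically Optimal Barriers for Sums of Weighted Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $l$ polynomial weights in $n$ variables which are simultaneously positive at some point, and consider the cone of weighted sums of squares of polynomials of degree at most $d$. Nesterov's self-concordant barrier for this cone has parameter $l\binom{n+d}{n}$. We prove that, as $d\to\infty$, the best possible parameter is $(\kappa+o(1))\binom{n+d}{n}$, where $\kappa\le l$ is an integer which we describe algebraically. If $\kappa=l$, Nesterov's barrier is optimal in every degree. Otherwise it can be improved, and the lower bound is attained asymptotically by sums and differences of log-determinants on the dual cone. For affine weights defining a polytope, $\kappa=n+1$, whatever the number of facets.

## 1 Introduction

A path-following method based on a self-concordant barrier with parameter $\nu$ gains a digit of accuracy in $O(\sqrt\nu)$ steps [7]. For a convex cone $K$ it is therefore natural to ask for the infimum $\nu(K)$ of the parameters of all its barriers. We study this question for the cones used in constrained polynomial optimization.

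Let $g_1,\dots,g_l$ be polynomials in $x\in R^n$, called *weights*. **We assume throughout that all weights are positive at some common point.** Given finite-dimensional spaces of polynomials $U_1,\dots,U_l$, put

$$K(g,U)=\Big\{\sum_{k=1}^l g_k\sum_i q_{ik}^2:\ q_{ik}\in U_k\Big\}.$$

Let $\Lambda_{g_k,U_k}(c)$ be the matrix of the quadratic form $q\mapsto\langle c,g_kq^2\rangle$ on $U_k$. Nesterov [6, Section 2.2] showed that $K(g,U)$ is closed and pointed, and that its dual cone is given by the inequalities $\Lambda_{g_k,U_k}(c)\succeq0$. This leads to the barrier

$$-\sum_{k=1}^l\ln\det\Lambda_{g_k,U_k}(c) \tag{1}$$

with parameter $\sum_k\dim U_k$. He proved that this value is optimal for two cones with a single weight, but gave no lower bound for several weights. The barrier (1) is the basis of the method of Papp and Yıldız [8].

Let $\mathcal P_d$ be the space of polynomials of degree at most $d$, and let $m_d=\binom{n+d}{n}$ be its dimension. Fix integers $e_k\ge0$ and write

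$$K_d=K(g,U),\qquad U_k=\mathcal P_{d-e_k}.$$

The shifts $e_k$ allow for the usual truncation rules. Apart from (1), the general upper bound available for $\nu(K_d)$ is the dimension of the cone [2], which is $(2^n+o(1))m_d$. Together they give $\nu(K_d)\le(\min\{l,2^n\}+o(1))m_d$.

We prove that for fixed weights the ratio $\nu(K_d)/m_d$ always tends to an integer $\kappa$, which we call the *index* of the weights. This has the following consequences.

- Either (1) is optimal for every $d$, or its parameter can be reduced by at least $(1-o(1))m_d$.
- For affine weights defining a polytope, $\kappa=n+1$. This is below both previous bounds when $n\ge2$ and $l>n+1$.
- Suppose that at most $r$ constraints are active at any feasible point, and that at some feasible point $r$ are active with independent gradients. Then $\kappa=r+1$ for an Archimedean quadratic module, and $\kappa=2^r$ for the preordering of a compact set.
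- Adding a redundant constraint can decrease $\kappa$.

Our tools have classical sources. The lower bound uses Lemma 3 of [6]. The index is defined through Prestel's semiorderings, and Lemma 1 below belongs to their standard theory [9, 3]. Our min-max formula for the index is in the spirit of the local-global principles of Bröcker [1] and Marshall [5], although we prove it directly. Schur complements were used to lower barrier parameters by Nesterov and Nemirovskii [7] for the operator norm, and by Kapelevich, Coey and Vielma [4] for sum-of-squares versions of norm cones. Here we need a form of this device which tolerates an approximation error.

Section 2 contains the lower bound and the matching construction. In Section 3 we compute the index for the main classes of weights, and in Section 4 we discuss the limits of the result. Self-concordance of the new barrier is verified in the Appendix.

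**Notation.** Every cone is considered in its own linear span. We use two facts from [7, Chapter 2]. Let $F$ be a smooth convex function on the interior of a closed pointed convex cone, tending to $+\infty$ at the boundary, with

$$|D^3F(c)[h,h,h]|\le2\big(D^2F(c)[h,h]\big)^{3/2},\qquad F(\tau c)=F(c)-\nu\ln\tau .$$

Then $F$ is a $\nu$-self-concordant barrier, and its Legendre transform gives a barrier for the dual cone with the same parameter. Hence upper bounds on $\nu(K)$ can be proved on $K^*$.

We denote by $\mathcal R$ the field of real rational functions of $x$, and by $\Sigma$ the set of sums of squares in $\mathcal R$. The set $\Sigma$ is closed under sums, products and inversion of non-zero elements.

## 2 Barrier theorems

### 2.1 Orders and the index

A *module* is a set $M\subset\mathcal R$ such that

$$M+M\subset M,\qquad \Sigma M\subset M,\qquad M\cap(-M)=\{0\}.$$

We write $a\le_M b$ if $b-a\in M$. If $0\neq a\in M$, then $1/a=a\,(1/a)^2\in M$. Since the weights are positive on an open set,

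$$M(g)=g_1\Sigma+\dots+g_l\Sigma$$

is a module.

An *order* is a module $P$ with $P\cup(-P)=\mathcal R$. It orders the real vector space $\mathcal R$ totally, and its inequalities may be multiplied by squares. A product of positive elements need not be positive. We omit the subscript in $\le_P$ when the order is clear.

For $a\ge0$ and $b>0$, write $a\ll b$ if $Na\le b$ for all real $N>0$. Two positive elements have the same *size*, written $a\sim b$, if neither $a\ll b$ nor $b\ll a$. Sizes are totally ordered by $\ll$. Elements of pairwise different sizes are linearly independent over the reals.

Positive elements $a,b$ are *similar* if $q^2a\sim b$ for some non-zero $q\in\mathcal R$. This is an equivalence relation.

**Definition.** The *index* $\kappa$ is the largest number of weights which are pairwise non-similar in one order $P\supset M(g)$.

For non-zero elements $a,b$ of a module, put $a:b=(1/a+1/b)^{-1}$. This is a non-zero element of the same module.

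**Lemma 1** *Let $M$ be a module.*

*1). If $-f\notin M$, then $M+f\Sigma$ is a module. Every module is contained in an order.*

*2). If $a,b\in M$ and $a\le_M Nb$ fails for all $N>0$, then $b\ll a$ in some order $P\supset M$.*

*3). In any order, $0<a\le b$ implies $1/b\le1/a$, $\ a+b\sim b$ and $a:b\sim a$.*

*4). In any order, if $e>0$ and $t^2e\le Ne$ for some $t\in\mathcal R$ and real $N$, then $(t-\lambda)^2e\ll e$ for some real $\lambda$.*

**Proof:**
1). Let $(m+f\sigma)+(m'+f\sigma')=0$ with $m,m'\in M$ and $\sigma,\sigma'\in\Sigma$. If $\sigma+\sigma'\ne0$, then $-f=(m+m')/(\sigma+\sigma')\in M$, which is excluded. So $\sigma=\sigma'=0$, and then $m=m'=0$. Thus $M+f\Sigma$ is a module. It follows that a maximal module is an order, and Zorn's lemma gives the second claim.

2). By Item 1, the sets $M+(a-Nb)\Sigma$ are modules. They increase with $N$. Take an order containing their union.

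3). For $a<b$ we have $1/a-1/b=\big(a+a^2/(b-a)\big)^{-1}>0$. Hence $1/a\le1/a+1/b\le2/a$, which gives $a/2\le a:b\le a$. Also $b\le a+b\le2b$.

4). From $(1\pm t)^2e\ge0$ we get $\pm2te\le(1+N)e$. So $\lambda=\sup\{\mu\in R:\mu e\le te\}$ is finite. Put $s=t-\lambda$. Then $\delta e\pm se\ge0$ for every real $\delta>0$, and therefore

$$0\le(1+s)^2(\delta e-se)+(1-s)^2(\delta e+se)=2\delta e-(4-2\delta)s^2e .$$

For $\delta\le1$ this gives $s^2e\le\delta e$. □

### 2.2 Lower bound

We use Lemma 3 of [6] in the following form. *Let $K$ be a closed convex cone, $\bar p\in\operatorname{int}K$, $p_1,\dots,p_N\in K$ and $\alpha_i,\beta_i>0$. If $\bar p-\sum_i\alpha_ip_i\in K$ and $\bar p-\beta_ip_i\notin\operatorname{int}K$ for all $i$, then $\nu(K)\ge\sum_i\alpha_i/\beta_i$.*

**Theorem 1** *Let the weights $g_k$, $k\in J$, be pairwise non-similar in some order $P\supset M(g)$. Then for any spaces $U_1,\dots,U_l$,*

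$$\nu(K(g,U))\ge\sum_{k\in J}\dim U_k .$$

**Proof:**
We first show that the elements $g_kq^2$, $0\ne q\in U_k$, have at least $\dim U_k$ different sizes. Take a basis $q_1,\dots,q_m$ of $U_k$, numbered so that $e=g_kq_m^2$ is the largest of the elements $g_kq_i^2$. Item 4 of Lemma 1, with $t=q_i/q_m$, gives reals $\lambda_i$ such that

$$g_k(q_i-\lambda_iq_m)^2\ll e,\qquad i<m .$$

Since $g_k(q+q')^2\le2g_kq^2+2g_kq'^2$, we have $g_kq^2\ll e$ on the whole $(m-1)$-dimensional span of the polynomials $q_i-\lambda_iq_m$. The claim follows by induction.

Different $k\in J$ give disjoint sets of sizes. So $K=K(g,U)$ contains non-zero elements

$$p_1\ll p_2\ll\dots\ll p_N,\qquad N=\sum_{k\in J}\dim U_k .$$

Fix $p_{N+1}\in\operatorname{int}K$ and $\beta>1$. For any positive reals $\tau_j$, the polynomial

$$y_i=\sum_{j<i}\tau_jp_j-(\beta-1)\tau_ip_i,\qquad i\le N,$$

is negative in $P$. Since $K\subset P$, it lies outside $K$. As $K$ is closed, we can choose $\tau_1,\dots,\tau_{N+1}$ successively so small that $y_i+\sum_{j>i}\tau_jp_j\notin K$ for all $i\le N$.

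The point $\bar p=\sum_{j=1}^{N+1}\tau_jp_j$ is interior. It satisfies $\bar p-\beta\tau_ip_i\notin K$ for $i\le N$, and $\bar p-\sum_{i\le N}\tau_ip_i\in K$. Hence $\nu(K)\ge N/\beta$. It remains to let $\beta\to1$. □

### 2.3 Reducing the number of weights

For $a,b\in M(g)$, write $a\asymp b$ if both $Na-b$ and $Nb-a$ belong to $M(g)$ for some $N>0$. This equivalence relation is compatible with addition and with multiplication by $\Sigma$.

A system $\psi=(\psi_1,\dots,\psi_t)$ of non-zero elements of $M(g)$ is a *cover* if for every $k$ there is

$$h_k\in M(\psi)=\psi_1\Sigma+\dots+\psi_t\Sigma\quad\text{with}\quad h_k\asymp g_k .$$

For example, the weights themselves form a cover. We will show that the shortest cover has exactly $\kappa$ elements.

A non-zero tuple $(b_1,\dots,b_t)$ of elements of a module $M$ is *balanced in $M$* if for some $N>0$

$$b_j\le_M N\sum_{i\ne j}b_i,\qquad j=1,\dots,t .$$

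In an order, this means that the largest size among the entries occurs at least twice. By Item 2 of Lemma 1, a tuple is balanced in $M$ if and only if it is balanced in every order containing $M$.

Non-zero elements $\psi_1,\dots,\psi_t\in M$ are *independent in $M$* if no non-zero tuple $(\sigma_1\psi_1,\dots,\sigma_t\psi_t)$ with $\sigma_j\in\Sigma$ is balanced in $M$.

**Lemma 2** *If $\psi_1,\dots,\psi_t$ are independent in a module, then they are independent in some order containing it.*

**Proof:**
Being balanced involves only finitely many inequalities, so independence passes to unions of chains of modules. By Zorn's lemma we can enlarge the given module to a module $M$ which is maximal among those in which $\psi$ is independent. We claim that $M$ is an order.

Suppose that $f,-f\notin M$. Then $M+f\Sigma$ and $M-f\Sigma$ are strictly larger modules. Hence there are non-zero tuples $b^+,b^-$ with $b^\pm_j\in\psi_j\Sigma$, a number $N$, and elements $\tau_j^\pm\in\Sigma$ such that for all $j$

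$$b_j^++\tau_j^+f\ \le_M\ N\sum_{i\ne j}b_i^+,\qquad b_j^--\tau_j^-f\ \le_M\ N\sum_{i\ne j}b_i^- . \tag{2}$$

Since $\psi$ is independent in $M$, both $\sum_j\tau_j^+$ and $\sum_j\tau_j^-$ are non-zero. Dividing the two systems by these sums, we may assume that $\sum_j\tau_j^+=\sum_j\tau_j^-=1$.

Let $P\supset M$ be any order. We show that $b^++b^-$ is balanced in $P$. By symmetry, assume that $f>0$ in $P$. The first system in (2) shows that $b^+$ is balanced in $P$. Summing it over $j$ gives

$$f\le Nt\sum_ib_i^+ . \tag{3}$$

If $b^-$ is not balanced in $P$, then $\sum_{i\ne j}b_i^-\ll b_j^-$ for some $j$. Since $\tau_j^-f\le f$, the second system in (2) gives $b_j^-\le2f$. By (3), the largest size in $b^-$ then does not exceed the largest size in $b^+$.

Thus, in either case, the largest size present in the two tuples is attained in a tuple which is balanced. It therefore occurs at least twice in $b^++b^-$.

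Since $P$ was arbitrary, $b^++b^-$ is balanced in $M$. This contradicts independence. □

**Theorem 2** *The least number of elements in a cover is equal to the index $\kappa$.*

**Proof:**
Let $\psi_1,\dots,\psi_t$ be a shortest cover. In an order, a sum of positive terms has the size of one of them. So in any order containing $M(g)$, each weight is similar to some $\psi_j$, and each $\psi_j$ is similar to some weight. The first fact gives $\kappa\le t$.

For the converse it suffices to show that $\psi$ is independent in $M(g)$. Indeed, by Lemma 2 it is then independent in an order $P\supset M(g)$. No two of its elements are similar in $P$, because a relation $q^2\psi_i\sim\psi_j$ would give a balanced tuple with two non-zero entries. The second fact above then gives $t\le\kappa$.

Suppose that some non-zero tuple $b_j=\sigma_j\psi_j$ is balanced in $M(g)$. After renumbering, let $b_1,\dots,b_u$ be its non-zero entries. Necessarily $u\ge2$. Put

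$$S_i=b_1+\dots+b_i,\qquad z_i=S_{i-1}:b_i\quad(i=2,\dots,u).$$

Consider an order $P\supset M(g)$. By Item 3 of Lemma 1, the pairs $(S_{i-1},b_i)$ and $(S_i,z_i)$ have the same sizes, counted with multiplicity. Hence so do the lists $b_1,\dots,b_u$ and $z_2,\dots,z_u,S_u$. The element $S_u$ has the largest size, and this size occurs at least twice. Therefore each $b_j$, $j\le u$, satisfies $b_j\sim z_i$ for some $i$, which may depend on $P$.

Fix $j\le u$ and define

$$w_i=\frac{z_i}{1+(z_i/b_j)^2},\qquad w=\sum_{i=2}^uw_i\in M(z_2,\dots,z_u).$$

We claim that $w\asymp b_j$. One inequality follows from

$$b_j-2w_i=b_j\,\frac{(1-z_i/b_j)^2}{1+(z_i/b_j)^2}\in M(g).$$

For the other, take any order $P\supset M(g)$, and choose $i$ and $N$ with $b_j/N\le z_i\le Nb_j$. Then

$$\frac1{w_i}=\frac1{z_i}+\frac{z_i}{b_j^2}\le\frac{2N}{b_j},$$

so $w\ge b_j/(2N)$. Thus $w\ll b_j$ holds in no such order, and Item 2 of Lemma 1 proves the claim.

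Consequently $\psi_j\asymp w/\sigma_j\in M(z_2,\dots,z_u)$. This applies to every $j\le u$, so $z_2,\dots,z_u,\psi_{u+1},\dots,\psi_t$ is a cover with $t-1$ elements. This is a contradiction. □

### 2.4 Upper bound

Replacing the weights by a cover would change the cone. To keep the cone unchanged, we use the cover for the main part of the barrier and retain a small Schur complement from each original block.

**Lemma 3** *Let $K=K(g,U)$ and $0\le\varepsilon\le\frac14$. Let $\psi_j$ be non-zero polynomials and $V_j$ be spaces such that $K(\psi,V)\subset K$. Let $W_k\subset U_k$ be subspaces with the following property: for every $q\in W_k$ there is $p\in K(\psi,V)$ such that*

$$g_kq^2-p\in K,\qquad p-(1-\varepsilon)g_kq^2\in K . \tag{4}$$

*Define*

$$F(c)=-\sum_j\ln\det\Lambda_{\psi_j,V_j}(c)-\sum_{k=1}^l\ln\frac{\det\Lambda_{g_k,U_k}(c)}{\det\Lambda_{g_k,W_k}(c)} . \tag{5}$$

*Then $(1+2\varepsilon)^6F$ is a logarithmically homogeneous self-concordant barrier for $K^*$ with parameter*

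$$(1+2\varepsilon)^6\Big(\sum_j\dim V_j+\sum_k(\dim U_k-\dim W_k)\Big).$$

The proof is in the Appendix. We can now prove the main result.

**Theorem 3** *Fix weights $g_1,\dots,g_l$ which are positive at a common point, and fix the shifts $e_k$. Let $\kappa$ be the index.*

*1). There is a constant $C$, depending on these data, such that for all large $d$*

$$\Big(\kappa-\frac Cd\Big)m_d\ \le\ \nu(K_d)\ \le\ \Big(\kappa+\frac{C\ln d}{d}\Big)m_d .$$

*The upper bound is given by a multiple of a function of the form (5).*

*2). If $\kappa=l$, then $\nu(K(g,U))=\sum_k\dim U_k$ for all spaces $U_k$.*

*3). $1\le\kappa\le\min\{l,2^n\}$.*

**Proof:**
Item 2 follows from Theorem 1 and (1). The lower bound in Item 1 follows from Theorem 1 and the estimate

$$m_d-m_{d-j}\le j(m_d-m_{d-1})=\frac{jn}{n+d}\,m_d . \tag{6}$$

Item 3 follows from this lower bound and the two upper bounds recalled in the Introduction. It remains to construct the barrier.

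By Theorem 2 there is a cover $\psi_1,\dots,\psi_\kappa$. After scaling, we have $h_k\in M(\psi)$ and a real $\delta\in(0,1)$ such that

$$g_k-h_k\in M(g),\qquad h_k-\delta g_k\in M(g),\qquad k=1,\dots,l .$$

Put $y_k=1-h_k/g_k$. Write $K_g[a]$ and $K_\psi[a]$ for the cones with weights $g$ and $\psi$ in which all spaces are $\mathcal P_a$.

Multiplying the $\psi_j$ by non-zero squares does not change $M(\psi)$, so we can clear denominators. We obtain a non-zero polynomial $D$ and an integer $a\ge\max_ke_k$ with the following properties:

- $D$ and all $Dy_k$ belong to $\mathcal P_a$;
- all $\psi_j$, $D^2(g_k-h_k)$ and $D^2(h_k-\delta g_k)$ belong to $K_g[a]$;
- all $D^2h_k$ belong to $K_\psi[a]$.

These data do not depend on $d$.

Let $s\ge1$ and $\varepsilon=(1-\delta)^{2s+1}$. For $\alpha>0$, the univariate polynomial

$$\Phi_\alpha(y)=\frac{\alpha^{2s+1}-y^{2s+1}}{\alpha-y}$$

is positive on the real line. Hence it is a sum of squares of polynomials of degree at most $s$. It follows that $D^{2s}\Phi_\alpha(y_k)$ and $D^{2s}y_k^{2s}$ are sums of squares of elements of $\mathcal P_{sa}$. The function $\hat g_k=g_k(1-y_k^{2s+1})$ satisfies

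$$\begin{aligned}\hat g_k&=h_k\,\Phi_1(y_k),\\ g_k-\hat g_k&=(g_k-h_k)\,y_k^{2s},\\ \hat g_k-(1-\varepsilon)g_k&=(h_k-\delta g_k)\,\Phi_{1-\delta}(y_k).\end{aligned} \tag{7}$$

Choose the least $s$ with $\varepsilon\le1/d$, so that $s=O(\ln d)$. For large $d$, put

$$V_j=\mathcal P_{d-2a},\qquad W_k=D^{s+1}\mathcal P_{d-(s+3)a}\subset U_k .$$

Then $K(\psi,V)\subset K_g[d-a]\subset K_d$.

Take $q\in W_k$ and multiply the identities (7) by $q^2$. The first right-hand side then belongs to $K_\psi[d-2a]=K(\psi,V)$. The other two belong to $K_g[d-2a]\subset K_d$. Thus (4) holds with $p=\hat g_kq^2$. By Lemma 3 and (6),

$$\nu(K_d)\le\Big(1+\frac2d\Big)^6\Big(\kappa+\frac{l\,(s+3)\,a\,n}{n+d}\Big)m_d ,$$

which is the required bound. □

## 3 Computing the index

We bound the index from below by *lexicographic orders*. Let $t_1,\dots,t_n$ be local analytic coordinates centered at some point. Expand a non-zero polynomial as a power series in $t$. Its *leading term* is the term $c\,t^\alpha$ for which $(\alpha_n,\dots,\alpha_1)$ is lexicographically least. Leading terms are multiplicative, so they extend to $\mathcal R$.

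Declaring a function positive when its leading coefficient is positive defines an order. Two positive functions have the same size exactly when their leading exponents coincide. Hence functions whose leading exponents differ modulo 2 are not similar.

For example, any $l$ distinct square-free monomials have index $l$. So every value from $1$ to $2^n$ occurs.

### 3.1 Polytopes

**Theorem 4** *Let the weights be non-zero affine functions, and let $\Delta=\{x:g_k(x)\ge0,\ k=1,\dots,l\}$ be bounded with non-empty interior. Then $\kappa=n+1$.*

**Proof:**
Non-similar weights have different sizes, so they are linearly independent. Hence $\kappa\le n+1$.

Take faces $\Delta_0\subset\dots\subset\Delta_n=\Delta$ with $\dim\Delta_i=i$, and points $z_i$ in their relative interiors. Use the lexicographic order in the coordinates $x=z_0+\sum_{i=1}^nt_i(z_i-z_0)$, and put $t_0=1$. The leading term of $g_k$ is $g_k(z_i)t_i$, where $i$ is the least index with $g_k(z_i)>0$. So this order contains $M(g)$.

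Every $i$ occurs. For $i\ge1$, some weight vanishes on $\Delta_{i-1}$ but not on $\Delta_i$. For $i=0$, some weight is positive at $z_0$, since $\Delta$ is bounded. The exponents of $t_0,\dots,t_n$ differ modulo 2, so $\kappa\ge n+1$. □

**Example 1** For the cube, the improvement is explicit and appears in low degree. Take the $2n$ weights $1\pm x_i$ with all $U_k=\mathcal P_d$, $d\ge1$. Let

$$\psi_0=1,\quad V_0=\mathcal P_d,\qquad \psi_i=1-x_i^2,\quad V_i=\mathcal P_{d-1},\qquad W_k=\mathcal P_{d-1}.$$

The identities

$$\begin{aligned}2&=(1+x_i)+(1-x_i),\\ 2(1-x_i^2)&=(1-x_i)(1+x_i)^2+(1+x_i)(1-x_i)^2,\\ 2(1\pm x_i)&=(1\pm x_i)^2+(1-x_i^2)\end{aligned}$$

show that Lemma 3 applies with $\varepsilon=0$. Together with Theorems 1 and 4, it gives

$$(n+1)m_d\le\nu(K_d)\le\Big(n+1+\frac{n^2}{n+d}\Big)m_d .$$

The upper bound is smaller than the parameter $2n\,m_d$ of (1) whenever $(n-1)d>n$. □

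### 3.2 Compact semialgebraic sets

Let $\Delta=\{x:f_1(x)\ge0,\dots,f_s(x)\ge0\}$, where the $f_i$ are polynomials. Let $r$ be the largest number of the $f_i$ which vanish at one point of $\Delta$.

**Theorem 5** *Assume that at some point of $\Delta$ exactly $r$ of the $f_i$ vanish, and that their gradients there are linearly independent.*

*1). Let the weights be $1,f_1,\dots,f_s$. Then $\kappa\ge r+1$. Equality holds if $N-\|x\|^2\in M(g)$ for some $N$, and in particular if the quadratic module of the $f_i$ is Archimedean.*

*2). Let the weights be the $2^s$ products $f^\alpha$, $\alpha\in\{0,1\}^s$. Then $\kappa\ge2^r$. Equality holds if $\Delta$ is compact.*

**Proof:**
At the given point, complete the $r$ active constraints to a system of local coordinates and take the lexicographic order. It contains all the weights. The square-free products of the active constraints, including $1$, are pairwise non-similar. This proves both lower bounds.

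For the upper bounds, fix an order $P\supset M(g)$. Suppose that $e>0$ and $(N-\|x\|^2)e\ge0$. We claim that there is a point $z\in R^n$ such that

$$|fe-f(z)e|\ll e\quad\text{for every polynomial }f, \tag{8}$$

where the absolute value is taken in $P$.

Indeed, $x_i^2e\le Ne$. By induction on monomials, and then by taking sums, $w^2e$ is bounded by a real multiple of $e$ for every polynomial $w$. Item 4 of Lemma 1 gives reals $z_i$ with $(x_i-z_i)^2e\ll e$. For every real $\delta>0$,

$$\pm2(x_i-z_i)we\le\delta^{-1}(x_i-z_i)^2e+\delta w^2e .$$

Hence $|(x_i-z_i)we|\ll e$. Since $f-f(z)$ is a sum of terms $(x_i-z_i)w$, this proves (8).

1). Apply (8) with $e=1$. Since $f_i>0$ in $P$, we get $f_i(z)\ge0$, so $z\in\Delta$. Every $f_i$ with $f_i(z)>0$ has the size of $1$. Thus the weights fall into at most $r+1$ similarity classes.

2). By Schmüdgen's theorem [10], a polynomial which is positive on the compact set $\Delta$ is a sum of the products $f^\alpha$ multiplied by sums of squares. So $N-\|x\|^2\in M(g)$ for large $N$. Here $M(g)$ is closed under multiplication, so (8) applies to each weight $e=f^\alpha$. Since $f_ie>0$ in $P$, the resulting point $z$ lies in $\Delta$.

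Let $\alpha'\in\{0,1\}^s$ agree with $\alpha$ on the constraints active at $z$. Up to a square, $f^{\alpha'}$ is $e$ times a polynomial which is positive at $z$. By (8), it is similar to $e$. So every similarity class of weights contains at least $2^{s-r}$ of the $2^s$ products, and there are at most $2^r$ classes. □

In particular, (1) is optimal in every degree for the ball, with weights $1$ and $1-\|x\|^2$. The same holds for the cube with weights $1,1-x_1^2,\dots,1-x_n^2$.

**Example 2** The index is not determined by the feasible set. Take the weights of the non-Archimedean example of Jacobi and Prestel [3]:

$$1,\qquad x_1-\tfrac12,\qquad x_2-\tfrac12,\qquad1-x_1x_2 .$$

Let $c\,x_1^ax_2^b$ be the lexicographically highest term of a polynomial, and extend this notion multiplicatively to $\mathcal R$. Declare a function positive if $(-1)^{ab}c>0$. This is an order in which the four weights are positive and pairwise non-similar. So $\kappa=4$, and (1) is optimal in every degree.

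Now add the weight $5-\|x\|^2$, which is strictly positive on the feasible set. Theorem 5 applies with $r=2$ and gives $\kappa=3$. Asymptotically, the parameter of (1) rises from $4m_d$ to $5m_d$, while the optimal parameter falls from $4m_d$ to $3m_d$. □

## 4 Discussion

### 4.1 Interior-point methods

Compared with (1), the new barrier reduces the standard iteration bound by a factor tending to $\sqrt{l/\kappa}$. By Theorem 3, no choice of barrier reduces this bound by more. This is a statement about the barrier parameter, and it is not a lower bound on the number of steps of a particular method. Also, (5) still contains all the original matrices, so it does not make a single iteration cheaper.

### 4.2 The error term

The weights must be fixed before $d$ grows. For a given $d$, take $g_k=x_1^{(2d+2)k}$ and all $e_k=0$. These weights are squares, so $\kappa=1$. However, their products with the squared monomials from $\mathcal P_d$ have $l\,m_d$ different sizes in a lexicographic order. The proof of Theorem 1 then gives $\nu(K_d)=l\,m_d$.

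Our proof of Theorem 2 gives neither an algorithm for finding a shortest cover nor a bound on its degree. Thus the constant in the upper bound of Theorem 3 is not explicit in general. Once the data preceding (7) are known, they give the barrier for all large $d$. We do not know whether the factor $\ln d$ can always be removed, as it is in Example 1.

## References

[1] L. Bröcker, "On basic semialgebraic sets," *Expositiones Mathematicae*, 9 (1991), 289–334.

[2] R. Hildebrand, "Canonical barriers on convex cones," *Mathematics of Operations Research*, 39 (2014), 841–850.

[3] T. Jacobi and A. Prestel, "Distinguished representations of strictly positive polynomials," *J. Reine Angew. Math.*, 532 (2001), 223–235.

[4] L. Kapelevich, C. Coey and J. P. Vielma, "Sum of squares generalizations for conic sets," arXiv:2103.11499.

[5] M. Marshall, *Spaces of Orderings and Abstract Real Spectra*, Lecture Notes in Mathematics 1636, Springer, 1996.

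[6] Yu. Nesterov, "Squared functional systems and optimization problems," in *High Performance Optimization*, Kluwer, 2000, 405–440. Numbering follows the preprint of March 1998.

[7] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[8] D. Papp and S. Yıldız, "Sum-of-squares optimization without semidefinite programming," *SIAM Journal on Optimization*, 29 (2019), 822–851.

[9] A. Prestel and C. N. Delzell, *Positive Polynomials*, Springer, 2001.

[10] K. Schmüdgen, "The K-moment problem for compact semi-algebraic sets," *Mathematische Annalen*, 289 (1991), 203–206.

## Appendix

**Proof of Lemma 3:**
A point $c\in\operatorname{int}K^*$ is positive on the non-zero elements of $K$. So all matrices in (5) are positive definite at $c$. The function $F$ is logarithmically homogeneous of degree $\sum_j\dim V_j+\sum_k(\dim U_k-\dim W_k)$.

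*Behavior at the boundary.* Let $c\to c_0\in\partial K^*$. Each ratio in (5) is the determinant of a Schur complement, which is dominated by the corresponding diagonal block. Hence every term of $F$ is bounded below near $c_0$. If some $\Lambda_{\psi_j,V_j}(c_0)$ is singular, then $F(c)\to+\infty$.

Otherwise $c_0$ is positive on the non-zero elements of $K(\psi,V)$. For $0\ne q\in W_k$, the polynomial $p$ in (4) is non-zero, because $K$ is pointed. Therefore $\langle c_0,g_kq^2\rangle\ge\langle c_0,p\rangle>0$. So all denominators in (5) have positive limits. Some numerator tends to zero, since $c_0$ is a boundary point. Again $F(c)\to+\infty$.

*Derivatives.* Fix $c\in\operatorname{int}K^*$ and a direction $h$. A change of bases alters $F$ only by a constant. Choose bases of $V_j$ and $U_k$ which are orthonormal for the forms at $c$, with the basis of $U_k$ beginning with a basis of $W_k$. Write

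$$G_j=\Lambda_{\psi_j,V_j}(h),\qquad H_k=\Lambda_{g_k,U_k}(h)=\begin{pmatrix}A_k&B_k\\B_k^T&C_k\end{pmatrix},$$

where $A_k$ corresponds to $W_k$. Using the Frobenius norm, define non-negative numbers $\beta,\gamma,\rho,\omega$ by

$$\beta^2=\sum_j\|G_j\|_F^2,\quad \gamma^2=\sum_k\|B_k\|_F^2,\quad \rho^2=\sum_k\|C_k\|_F^2,\quad \omega^2=\beta^2+2\gamma^2+\rho^2 .$$

Differentiating (5), we get $D^2F(c)[h,h]=\omega^2$, so $F$ is convex. We also get

$$-\tfrac12D^3F(c)[h,h,h]=\sum_j\operatorname{tr}G_j^3+\sum_k\operatorname{tr}\big(3B_k^TA_kB_k+3B_k^TB_kC_k+C_k^3\big). \tag{9}$$

*Estimate of the blocks $A_k$.* These blocks occur in (9) but not in the second derivative, so we control them by (4). Using the operator norm, put $\pi=\max_k\|A_k\|$ and $\theta=\max_k\|H_k\|$. Then

$$|\langle h,p\rangle|\le\beta\langle c,p\rangle\ \text{ on }K(\psi,V),\qquad |\langle h,p\rangle|\le\theta\langle c,p\rangle\ \text{ on }K .$$

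Let $f=g_kq^2$ with $q\in W_k$, and take $p$ from (4). We have $\langle c,p\rangle\le\langle c,f\rangle$ and $\langle c,f-p\rangle\le\varepsilon\langle c,f\rangle$. Therefore

$$|\langle h,f\rangle|\le\beta\langle c,p\rangle+\theta\langle c,f-p\rangle\le(\beta+\varepsilon\theta)\langle c,f\rangle .$$

This means that $\pi\le\beta+\varepsilon\theta$. On the other hand, $\theta\le\pi+(2\gamma^2+\rho^2)^{1/2}$. Combining the two inequalities, we obtain

$$(1-\varepsilon)\theta\le\beta+(2\gamma^2+\rho^2)^{1/2}\le\sqrt2\,\omega .$$

Since $\varepsilon\le\frac14$, this gives $\theta\le2\omega$. Hence both $\beta$ and $\pi$ are at most $b=\beta+2\varepsilon\omega$.

*Self-concordance.* The right-hand side of (9) is now bounded in absolute value by

$$b^3+3\gamma^2(b+\rho)+\rho^3=\operatorname{tr}\begin{pmatrix}b&\gamma\\\gamma&\rho\end{pmatrix}^3\le(b^2+2\gamma^2+\rho^2)^{3/2}\le(1+2\varepsilon)^3\omega^3 .$$

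The last step is the triangle inequality. Thus $(1+2\varepsilon)^6F$ satisfies the self-concordance inequality, and the lemma follows. □
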